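\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\W}{\mathbf W}
\newcommand{\w}{\mathbf w}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\E}{\mathbb E}
\newcommand{\Ls}{\mathcal L}

\begin{document}
\title{Near-optimal convergence of unconstrained pre-training\\ in denoising autoencoders, without Lipschitz assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence guarantees for pre-training denoising autoencoders rest on Lipschitz assumptions that the loss violates when the weights are unconstrained. Under such assumptions, the squared gradient norm is known to decay as $N^{-1/2}$, or as $N^{-2/3}$ with variance reduction. We remove the assumptions and improve the rate whenever the corruption includes additive Gaussian noise, however weak. We first show that weight tying makes the expected loss smooth on the entire weight space. We then give a gradient method with rate $\mathrm{polylog}(N)/N$ for every fixed architecture and every data distribution on the unit cube, where $N$ counts all arithmetic operations. Its sample size is $\tilde{\mathcal O}(1/\epsilon)$, with polynomial dependence on the network size. Both rates are optimal up to logarithms among procedures that do not substantially worsen the initial objective.
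\end{abstract}

\section{Introduction}

A denoising autoencoder (DA) learns a representation by reconstructing its input from a corrupted copy, and a stack of DAs can initialize a deep network \cite{vincent}. The objective is non-convex, so convergence is usually measured by the gradient norm. Ithapu, Ravi and Singh \cite{irs} applied the randomized stochastic gradient (RSG) method of \cite{gl} to a DA with $d_v$ visible and $d_h$ hidden units. After $N$ oracle calls they obtained
\begin{equation}\label{eq:old}
\E\|\nabla f(\W^R)\|^2\le \bar D\,(d_hd_v)^{3/4}/\sqrt N ,
\end{equation}
and hence a sample size of order $\epsilon^{-2}$ for squared gradient norm $\epsilon$. The factor $\bar D$ involves global Lipschitz constants, which are assumed to be finite. Their sequel \cite{irs2} has the same dependence on $N$.

Several later developments bear on \eqref{eq:old}. Recursive variance reduction \cite{sarah,spider} gives the rate $N^{-2/3}$ under mean-squared smoothness. For black-box methods in high dimension this exponent is optimal \cite{lower}, even with Hessians and reusable samples \cite{second,chen}. Uniform convergence of gradients yields sample size $\tilde{\mathcal O}(1/\epsilon)$ on bounded parameter sets \cite{mei}. Interpolation in the data variable was introduced in \cite{jms}, and \cite{llm} uses it to approach the oracle rate $1/N$ for non-convex empirical risks in low dimension. That analysis needs smoothness constants that are uniform in the parameters, which for neural networks are obtained by bounding the weights. Without such bounds, \cite{mu} proves the rate $T^{-1/L}$ for $T$ steps of full gradient descent on an $L$-layer network.

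None of the faster guarantees covers the unconstrained DA. As Lemma \ref{lem:fail} shows, its loss is neither globally Lipschitz nor mean-squared smooth. Our analysis relies instead on the weights shared by the encoder and the decoder. We allow arbitrary masking, followed by Gaussian noise of any standard deviation $s\in(0,1]$. Additive corruption is standard \cite{vincent} and is allowed in \cite{irs}. Masking alone, the default there, is not covered by our upper bounds.

Our {\bf contributions} are as follows. Throughout,
\[
K:=2d_h+5d_v^2/s .
\]
We prove that the DA objective is $K$-smooth, and its stochastic gradient has bounded variance, on the {\em whole} weight space (Lemma \ref{lem:smooth}). Our main result (Theorem \ref{thm:main}) replaces \eqref{eq:old} by
\[
\E\|\nabla f(\W^R)\|^2=\mathcal O\big(\mathrm{polylog}(N)/N\big)
\]
for each fixed $d_h,d_v,s$, with no projection, regularization or assumption on the iterates. The sample size is $\tilde{\mathcal O}(d_hd_v^2K/\epsilon)$, and Theorem \ref{thm:lower} shows that the exponent of $\epsilon$ is optimal. The logarithmic factor in the running time grows rapidly with the network size. For large networks we therefore also give a method with rate $\mathcal O(d_vK/N^{2/3})$, where the hidden constant is absolute (Theorem \ref{thm:poly}).

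\section{Preliminaries}

Let $\W\in\mathbb R^{d_h\times d_v}$ have rows $\w_i$, and let $\sigma(t)=1/(1+e^{-t})$ act coordinatewise. A {\em data instance} is a pair $\omega=(\x,\bar\x)\in[0,1]^{2d_v}$, consisting of an input and its masked copy. For the upper bounds the law of $\omega$ is arbitrary. The corrupted input is $\y=\bar\x+s\boldsymbol\xi$, where $\boldsymbol\xi\sim\mathcal N(0,I)$ is independent of $\omega$. The network computes
\[
\mathbf a=\W\y,\qquad \mathbf h=\sigma(\mathbf a),\qquad \mathbf z=\W^T\mathbf h,\qquad \mathbf o=\sigma(\mathbf z),
\]
and incurs the loss $\Ls=\|\x-\mathbf o\|^2$. Biases are omitted. Given independent instances $\omega_1,\dots,\omega_S$, put
\[
\ell_\omega(\W)=\E_{\boldsymbol\xi}\Ls,\qquad f(\W)=\E_\omega\ell_\omega(\W),\qquad f_S(\W)=\frac1S\sum_{\nu=1}^S\ell_{\omega_\nu}(\W).
\]
All three functions take values in $[0,d_v]$. Pre-training minimizes $f$ over all of $\mathbb R^{d_h\times d_v}$, starting from a point $\W^1$ that is independent of the sample.

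Gradients are taken in $\W$. Unmarked norms are Euclidean or Frobenius, and $C$ denotes an absolute constant that may change between occurrences. For $\W$ in a bounded set, each derivative of $\Ls$ is bounded by a polynomial in $\|\y\|$, so we may differentiate under expectations.

Write $\psi_j(t)=(x_j-\sigma(t))^2$ and $r_j=\psi_j'(z_j)$. Since $|\sigma''|\le\sigma'\le1/4$,
\begin{equation}\label{eq:psi}
|r_j|\le2\sigma'(z_j)\le\tfrac12,\qquad |\psi_j''(z_j)|\le3\sigma'(z_j).
\end{equation}
The gradient is
\begin{equation}\label{eq:grad}
\nabla_{\w_i}\Ls=h_i\mathbf r+\langle\w_i,\mathbf r\rangle\,\sigma'(a_i)\,\y .
\end{equation}
If dots denote derivatives in a direction $\mathbf U$, then $\dot{\mathbf a}=\mathbf U\y$ and
\begin{equation}\label{eq:hess}
\begin{gathered}
\ddot\Ls=\sum_j\big(\psi_j''(z_j)\dot z_j^2+r_j\ddot z_j\big),\qquad
\dot z_j=\sum_i\big(U_{ij}h_i+W_{ij}\sigma'(a_i)\dot a_i\big),\\
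\ddot z_j=\sum_i\big(2U_{ij}\sigma'(a_i)\dot a_i+W_{ij}\sigma''(a_i)\dot a_i^2\big).
\end{gathered}
\end{equation}

An {\em operation} is one arithmetic operation or comparison on real numbers. A semialgebraic function has {\em complexity} at most $\beta$ if its graph is given by a quantifier-free formula of length at most $\beta$, in polynomials of degree at most $\beta$. We use two standard algorithms \cite[Chapters 11 and 14]{bpr}. The first is quantifier elimination. The second computes a cylindrical decomposition on whose cells given polynomials have constant signs, along with a formula for each cell. When the total number of variables is fixed, both use $\beta^{\mathcal O(1)}$ operations on inputs of length and degree at most $\beta$, and return formulas of length and degree $\beta^{\mathcal O(1)}$. These bounds do not depend on the real coefficients.

{\em High Level Idea.} With tied weights, the output $o_j$ is a monotone function of the input $y_j$. Its slope therefore integrates to at most one, however large $\W$ is. We show that these slopes control every unbounded term in \eqref{eq:grad} and \eqref{eq:hess}, so averaging over the noise makes the objective globally smooth. Gradient descent on $f_S$ then reaches the statistical accuracy $\tilde{\mathcal O}(1/S)$ in $S$ steps. To make each step cheap, we compress the sample into one polynomial and integrate over the noise by a rule that adapts to the sharp transitions of the network.

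These ingredients have precedents. The gradient structure of tied autoencoders is studied in \cite{km}, and smoothing by integration along a monotone coordinate is known as preintegration \cite{gkls}. Our data summary is in the spirit of the fast Gauss transform \cite{fgt}. Cutting a semialgebraic function where its derivatives change sign goes back to Yomdin \cite{yomdin}, and high-precision semialgebraic volumes are computed by other means in \cite{lms}.

\section{Denoising Autoencoders (DA) pre-training}

We begin by checking that the usual assumptions fail. We then establish the regularity that replaces them, and derive the convergence rate and sample size.

\begin{lemma}[\bf Failure of the Lipschitz assumptions]\label{lem:fail}
Let $d_h,d_v\ge2$.
(a) If $\y\ne0$ and $\x-\frac12\mathbf 1$ is not a multiple of $\y$, then $\sup_\W\|\nabla\Ls\|=\infty$.
(b) For every data distribution, $\sup_\W\E(\partial^2\Ls/\partial W_{12}^2)^2=\infty$.
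\end{lemma}
\begin{proof}
In both parts let $\w_1=-\w_2=t\mathbf v$, set the other rows to zero, and let $t\to\infty$.

(a) Choose $\mathbf v\perp\y$ with $\langle\mathbf v,\x-\frac12\mathbf 1\rangle\ne0$. Then $\mathbf a=0$, $\mathbf z=0$ and $\mathbf r=\frac12(\frac12\mathbf 1-\x)$. By \eqref{eq:grad}, $\nabla_{\w_1}\Ls=\mathbf r/2+t\langle\mathbf v,\mathbf r\rangle\y/4$, which is unbounded.

(b) Choose $\mathbf v=\mathbf e_1$, so that $z_1=t\tanh(ty_1/2)$. For a small fixed $c>0$, the event $\{|y_1|\le c/t^2,\ 1\le y_2\le2\}$ has probability $\Omega(t^{-2})$. On this event $|z_1|\le c/2$, and so $\psi_1''(z_1)\ge1/16$, because $\psi_1''(0)=1/8$. In the direction of $W_{12}$ we have $\dot z_1=t\sigma'(ty_1)y_2\ge t/5$ for large $t$. Every term of $\ddot\Ls$ other than $\psi_1''(z_1)\dot z_1^2$ is $\mathcal O(t)$. Hence $\E\ddot\Ls^2=\Omega(t^2)$.
\end{proof}

Part (a) contradicts Assumption (A1) of \cite{irs}. Part (b) and Fatou's lemma rule out mean-squared smoothness. To see what remains true, define
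\[
M_j=\frac{\partial z_j}{\partial y_j}=\sum_iW_{ij}^2\sigma'(a_i),\qquad
b_j=\frac{\partial o_j}{\partial y_j}=\sigma'(z_j)M_j,\qquad b=\sum_jb_j .
\]
Because the weights are tied, $M_j$ is a sum of nonnegative terms.

\begin{lemma}[\bf Expected slope of the reconstruction]\label{lem:slope}
For every $\W$ and $\omega$,
\[
\E_{\boldsymbol\xi}\,b\|\y\|^2\le2d_v^2/s,\qquad \E_{\boldsymbol\xi}\,b\|\y\|^4\le Cd_v^3/s .
\]
\end{lemma}
\begin{proof}
Fix $j$ and the remaining coordinates $\y_{-j}$. The function $y_j\mapsto o_j$ is nondecreasing with values in $(0,1)$, so $\int b_j\,dy_j\le1$. If $y_j=\bar x_j+su$, then $y_j^2\le2+2u^2$. Thus, for $k=1,2$,
\[
\E_{\boldsymbol\xi}\big[b_j\|\y\|^{2k}\mid\y_{-j}\big]\le\frac1{\sqrt{2\pi}\,s}\sup_u\,e^{-u^2/2}\big(2+2u^2+\|\y_{-j}\|^2\big)^k .
\]
For $k=1$ the supremum is at most $4+\|\y_{-j}\|^2$. Its mean is at most $2d_v+2\le4d_v$, which gives $\E_{\boldsymbol\xi}b_j\|\y\|^2\le2d_v/s$. For $k=2$ the supremum is at most $C(1+\|\y_{-j}\|^4)$, whose mean is at most $Cd_v^2$. Now sum over $j$.
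\end{proof}

\begin{lemma}[\bf Global variance bound and smoothness]\label{lem:smooth}
For every $\W$ and $\omega$,
\[
\E_{\boldsymbol\xi}\|\nabla\Ls\|^2\le d_vK/4,\qquad \E_{\boldsymbol\xi}\|\nabla^2\Ls\|_{\rm op}\le K .
\]
Consequently, the gradients of $\ell_\omega$, $f_S$ and $f$ are $K$-Lipschitz and have norm at most $\sqrt{d_vK}/2$ everywhere.
\end{lemma}
\begin{proof}
Cauchy--Schwarz and \eqref{eq:psi} give
\[
\langle\w_i,\mathbf r\rangle^2\le\|\mathbf r\|_1\sum_j|r_j|W_{ij}^2\le d_v\sum_j\sigma'(z_j)W_{ij}^2 .
\]
Therefore $\sum_i\langle\w_i,\mathbf r\rangle^2\sigma'(a_i)^2\le d_vb/4$. By \eqref{eq:grad},
\[
\|\nabla\Ls\|^2\le\tfrac12d_hd_v+\tfrac12d_v\,b\|\y\|^2 ,
\]
and Lemma \ref{lem:slope} gives the first claim.

Next let $\|\mathbf U\|=1$, and let $u_j$ be the norm of its $j$th column. Then $\sum_ju_j^2=1$ and $\|\dot{\mathbf a}\|\le\|\y\|$. Applying Cauchy--Schwarz in \eqref{eq:hess},
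\[
\dot z_j^2\le2d_hu_j^2+2M_j\sum_i\sigma'(a_i)\dot a_i^2\le2d_hu_j^2+\tfrac12M_j\|\y\|^2 .
\]
Also $|W_{ij}\sigma''(a_i)|\le|W_{ij}|\sigma'(a_i)\le\frac12\sqrt{M_j}\le\frac14(1+M_j)$, so
\[
|\ddot z_j|\le\tfrac12u_j\|\y\|+\tfrac14(1+M_j)\|\y\|^2 .
\]
Combining these estimates with \eqref{eq:psi},
\[
|\ddot\Ls|\le\sum_j\sigma'(z_j)\Big(6d_hu_j^2+u_j\|\y\|+\tfrac12\|\y\|^2+2M_j\|\y\|^2\Big).
\]
Taking the supremum over $\mathbf U$, we obtain
\begin{equation}\label{eq:pointwise}
\|\nabla^2\Ls\|_{\rm op}\le A+2b\|\y\|^2,\qquad A:=\tfrac32d_h+\tfrac14\sqrt{d_v}\,\|\y\|+\tfrac18d_v\|\y\|^2 .
\end{equation}
Since $\E_{\boldsymbol\xi}\|\y\|^2\le2d_v$, the mean of the right side is at most $\frac32d_h+d_v^2+4d_v^2/s\le K$.
\end{proof}

{\em Remarks.} Lemma \ref{lem:smooth} supplies the hypotheses of \cite{gl}, so ordinary RSG has the rate $N^{-1/2}$ unconditionally. The lemma does need $s>0$. If $s=0$ and a pair as in Lemma \ref{lem:fail}(a) has positive probability, then $\E\|\nabla\Ls\|^2$ is unbounded in $\W$.

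Because the bounds are global, the covering argument for uniform convergence (compare \cite{mei}) costs only a logarithm on a ball whose radius grows with $S$. For $S\ge2$ and $\delta\in(0,1)$, put
\[
\Lambda=d_hd_v\log(KS)+\log(1/\delta).
\]

\begin{lemma}[\bf Uniform deviation]\label{lem:unif}
With probability at least $1-\delta$, every $\W$ with $\|\W-\W^1\|\le S$ satisfies
\[
\|\nabla f_S(\W)-\nabla f(\W)\|^2\le Cd_vK\Lambda/S,\qquad |f_S(\W)-f(\W)|\le Cd_v\sqrt{\Lambda/S}.
\]
\end{lemma}
\begin{proof}
Consider $S$ i.i.d.\ vectors of norm at most $V$. The expected distance of their average from its mean is at most $V/\sqrt S$. By the bounded differences inequality, this distance exceeds $V(1+\sqrt{2t})/\sqrt S$ with probability at most $e^{-t}$.

The ball has a $1/(KS)$-net with at most $(1+2KS^2)^{d_hd_v}$ points. At each of them, apply the above bound with $t=C\Lambda$ to the gradients ($V=\sqrt{d_vK}/2$) and to the values ($V=d_v$), and take a union bound. By Lemma \ref{lem:smooth}, passing to the nearest net point changes either deviation by at most $2/S$.
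\end{proof}

It remains to compute $\nabla f_S$ quickly. The weights may grow polynomially in $S$, so a uniform grid in $\y$ would be too expensive. The following tool has a cost that is independent of how steep the integrand is.

\begin{lemma}[\bf Semialgebraic integration]\label{lem:int}
Fix $D$, and let $\beta,m\ge2$ be integers. If $F:(0,1)^D\to[-1,1]$ is semialgebraic of complexity at most $\beta$, then $\int F$ can be computed to within $2^{-m}$ in $(\beta m)^{\mathcal O_D(1)}$ operations.
\end{lemma}
\begin{proof}
Put $n=m+3$.

{\em Step 1: a rule in one variable.} Let $g:(0,1)\to[-1,1]$ be smooth, with $g^{(n)}$ monotone. Fix $u$ and let $\mu=\min(u,1-u)$. By monotonicity, $|g^{(n)}|\ge|g^{(n)}(u)|$ throughout one of the intervals $(u-\mu,u]$ and $[u,u+\mu)$. An $n$th finite difference of $g$ in that interval, with step $\tau<\mu/n$, equals $\tau^ng^{(n)}(\theta)$ for some $\theta$ in the interval. Its absolute value is at most $2^n$. Hence
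\begin{equation}\label{eq:der}
|g^{(n)}(u)|\le(2n/\mu)^n .
\end{equation}
Discard the two end intervals of length $2^{-n}$. Cover the rest by the intervals $[2^{-j-1},2^{-j}]$, $1\le j<n$, and their reflections about $1/2$. Split each into $4n$ equal parts. On each part, interpolate $g$ at $n$ equally spaced nodes, including the endpoints. The length of a part is at most $\mu/(4n)$ at each of its points, so by \eqref{eq:der} the interpolation error is at most $2^{-n}$.

Integrating the interpolants gives $\mathcal O(n^3)$ nodes $u_k$ and weights $\lambda_k$, independent of $g$ and computable in $n^{\mathcal O(1)}$ operations, such that
\begin{equation}\label{eq:rule}
\Big|\int_0^1g-\sum_k\lambda_kg(u_k)\Big|\le3\cdot2^{-n}\le2^{-m-1},\qquad \sum_k|\lambda_k|\le n^n .
\end{equation}
The second bound holds because each Lagrange basis polynomial is bounded by $n^{n-1}$ on its part.

{\em Step 2: cells on which the rule applies.} Let $D\ge1$, and write $(\y',t,v)$ for the coordinates of the graph $v=F(\y',t)$. The graph has empty interior. It therefore lies in the zero set of $Q$, the product of the nonzero polynomials in its formula. Put $Q_l=\partial_v^lQ$. Repeated implicit differentiation gives a polynomial $P_l$ of degree $\mathcal O(n\deg Q)$ such that
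\begin{equation}\label{eq:implicit}
\partial_t^{n+1}v=P_l\big/Q_{l+1}^{\,2n+1}
\end{equation}
along every smooth branch $v(\y',t)$ of $\{Q_l=0,\ Q_{l+1}\ne0\}$.

Compute a cylindrical decomposition adapted to the cube, to the polynomials in the formula for $F$, and to all $Q_l,P_l$ with $l\le\deg Q$. Up to a null set, it partitions $(0,1)^D$ into $J=(\beta m)^{\mathcal O(1)}$ open cells of the form
\[
\{(\y',t):\ \y'\in\Omega,\ \alpha_-(\y')<t<\alpha_+(\y')\}.
\]
Over such a cell, the graph of $F$ is a single section of the decomposition. So $F$ is continuous there, and each $Q_l$ and $P_l$ has constant sign on its graph. The $Q_l$ cannot all vanish on this section, since $Q$ would then vanish on an open set. Hence $Q_l=0$ and $Q_{l+1}\neq0$ on the section for some $l$. By the implicit function theorem $F$ is smooth on the cell, and by \eqref{eq:implicit} $\partial_t^nF$ is monotone in $t$.

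{\em Step 3: recursion.} Apply \eqref{eq:rule} on every fiber of every cell, after rescaling the fiber to $(0,1)$. The cells have total volume one. So, up to an error of $2^{-m-1}$, $\int F$ is the sum over all cells and all $k$ of
\[
\lambda_k\int_{(0,1)^{D-1}}\mathbf 1_\Omega(\y')\,(\alpha_+-\alpha_-)\,F\big(\y',\alpha_-+u_k(\alpha_+-\alpha_-)\big)\,d\y' .
\]
Each integrand takes values in $[-1,1]$, and quantifier elimination gives it a description of complexity $(\beta m)^{\mathcal O(1)}$. Compute these integrals recursively to within $2^{-m-1}/(Jn^n)$. When no variables remain, find the value by bisection, deciding each comparison by quantifier elimination. The number of calls, their complexity and the number of bits requested grow polynomially at each of the $D$ levels.
\end{proof}

\begin{lemma}[\bf Gradients from a summary of the data]\label{lem:fast}
Fix $d_h,d_v,s$, and let $\rho\ge S\ge2$. In one pass with $S\,\mathrm{polylog}(\rho)$ operations, one can compute a summary of the sample consisting of $\mathrm{polylog}(\rho)$ numbers. Given the summary and any $\W$ with $\|\W\|\le\rho$, a further $\mathrm{polylog}(\rho)$ operations produce $G(\W)$ with
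\[
\|G(\W)-\nabla f_S(\W)\|\le1/S .
\]
\end{lemma}
\begin{proof}
Implied constants in this proof depend on $d_h,d_v,s$. Let $m=\lceil c_0\log\rho\rceil$, where $c_0$ is a large constant. Let $\mathcal T$ be a Taylor polynomial of the exponential, of even degree $\mathcal O(m^2)$, such that $|\mathcal T(t)-e^t|\le2^{-m}$ for $|t|\le d_v(m+1)^2/s^2$. Since its degree is even, $\mathcal T$ is positive on $\mathbb R$.

Define $\hat\sigma(t)=1/(1+\mathcal T(-t))$ for $|t|\le m$, with $\hat\sigma(t)=0$ for $t<-m$ and $\hat\sigma(t)=1$ for $t>m$. Then $\hat\sigma$ takes values in $[0,1]$, and $|\hat\sigma-\sigma|\le2^{-m}$ on $\mathbb R$. Approximate the noise density by the polynomial
\[
\hat\varphi(\mathbf u)=(2\pi s^2)^{-d_v/2}\,\mathcal T\big(-\|\mathbf u\|^2/(2s^2)\big).
\]

Since $\sigma'=\sigma(1-\sigma)$, formula \eqref{eq:grad} expresses $\nabla\Ls$ as a fixed polynomial map $\Gamma(\W,\x,\y,\mathbf h,\mathbf o)$. The summary is the list of coefficients of
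\begin{equation}\label{eq:summary}
\Psi(\W,\y,\mathbf h,\mathbf o)=\frac1S\sum_{\nu=1}^S\hat\varphi(\y-\bar\x_\nu)\,\Gamma(\W,\x_\nu,\y,\mathbf h,\mathbf o).
\end{equation}
This polynomial map has degree $\mathcal O(m^2)$ in a fixed number of variables. It therefore has $m^{\mathcal O(1)}$ coefficients, and each instance is processed in $m^{\mathcal O(1)}$ operations.

Given $\W$, put $\hat{\mathbf h}=\hat\sigma(\W\y)$ and $\hat{\mathbf o}=\hat\sigma(\W^T\hat{\mathbf h})$, and consider
\[
G^*(\W)=\int_{[-m,m]^{d_v}}\Psi(\W,\y,\hat{\mathbf h},\hat{\mathbf o})\,d\y .
\]
We have $\|\hat{\mathbf h}-\mathbf h\|=\mathcal O(2^{-m})$ and $\|\hat{\mathbf o}-\mathbf o\|=\mathcal O(\rho2^{-m})$. On the domain of integration, the error in the density is $\mathcal O(2^{-m})$. There, $\Gamma$ and its first derivatives in $(\mathbf h,\mathbf o)\in[0,1]^{d_h+d_v}$ are $\mathcal O(\rho m)$. By Cauchy--Schwarz and Lemma \ref{lem:smooth}, the points $\y$ outside the domain contribute $\mathcal O(e^{-(m-1)^2/4})$ to $\nabla f_S$. Hence, for large $c_0$,
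\[
\|G^*(\W)-\nabla f_S(\W)\|=\mathcal O\big(\rho^2m^{d_v+1}2^{-m}\big)\le\frac1{2S}.
\]

Each coordinate of the integrand is a semialgebraic function of $\y$, bounded by $\mathcal O(\rho m)$. Eliminating the $d_h+d_v$ variables $\hat{\mathbf h},\hat{\mathbf o}$ gives it a description of complexity $m^{\mathcal O(1)}$. Rescale its domain and range, and apply Lemma \ref{lem:int} with $\mathcal O(m)$ bits. This computes $G^*(\W)$ to within $1/(2S)$.
\end{proof}

We can now state the algorithm. Compute the summary with $\rho=S+\|\W^1\|$, and iterate
\begin{equation}\label{eq:update}
\W^{k+1}\leftarrow\W^k-\frac1K\,G(\W^k),\qquad k=1,\dots,S .
\end{equation}
Return $\W^R$, where $R\in\{1,\dots,S\}$ minimizes $\|G(\W^R)\|$.

\begin{theorem}[\bf Near-optimal convergence of one-layer DA]\label{thm:main}
For every data distribution, every $\W^1$ and every $S\ge2$, with probability at least $1-\delta$,
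\begin{equation}\label{eq:main}
\|\nabla f(\W^R)\|^2\le\frac{Cd_vK\Lambda}S,\qquad f(\W^R)\le f(\W^1)+Cd_v\sqrt{\frac\Lambda S}.
\end{equation}
The algorithm uses at most $C'S\log^c(S+\|\W^1\|)$ operations. Consequently, with a budget of $N\ge\max(C'',\|\W^1\|)$ operations it achieves
\begin{equation}\label{eq:rate}
\E\|\nabla f(\W^R)\|^2\le C''\,\frac{\log^{c+1}N}N .
\end{equation}
Here $C$ is absolute, and $c,C',C''$ depend only on $d_h,d_v,s$.
\end{theorem}
\begin{proof}
Whenever $\|\W^k\|\le\rho$, Lemmas \ref{lem:smooth} and \ref{lem:fast} bound the length of the step by $(\sqrt{d_vK}/2+1)/K\le1$. By induction, all iterates lie within distance $S$ of $\W^1$. So Lemma \ref{lem:fast} applies throughout, and it gives the operation count.

Since $f_S$ is $K$-smooth,
\begin{align*}
f_S(\W^{k+1})&\le f_S(\W^k)-\frac1K\langle\nabla f_S(\W^k),G(\W^k)\rangle+\frac1{2K}\|G(\W^k)\|^2\\
&\le f_S(\W^k)-\frac1{2K}\|\nabla f_S(\W^k)\|^2+\frac1{2KS^2}.
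\end{align*}
Summing over $k$ and using $0\le f_S\le d_v$, we get
\[
\min_{k\le S}\|\nabla f_S(\W^k)\|^2\le\frac{2d_vK}S+\frac1{S^2},\qquad f_S(\W^R)\le f_S(\W^1)+\frac1{2KS}.
\]
By the choice of $R$, $\|\nabla f_S(\W^R)\|\le\min_{k\le S}\|\nabla f_S(\W^k)\|+2/S$. Lemma \ref{lem:unif} now gives \eqref{eq:main}.

Take $\delta=1/S$. On the exceptional event we still have $\|\nabla f(\W^R)\|^2\le d_vK/4$, so
\[
\E\|\nabla f(\W^R)\|^2\le Cd_hd_v^2K\log(KS)/S .
\]
Choosing $S=\lfloor N/(C'\log^c(2N))\rfloor$ proves \eqref{eq:rate}.
\end{proof}

The algorithm uses the explicit form of the loss, which is why the black-box barrier $N^{-2/3}$ does not apply to it. Since \eqref{eq:main} holds with high probability, the repeated runs used in \cite{irs} are also unnecessary.

\begin{definition}[\bf $(\epsilon,\delta)$-solution]
A random matrix $\hat\W$ is an $(\epsilon,\delta)$-solution if $\Pr(\|\nabla f(\hat\W)\|^2>\epsilon)\le\delta$.
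\end{definition}

\begin{corollary}[\bf Sample size of one-layer DA]\label{cor:samp}
For $\epsilon,\delta\in(0,1)$ and any $\W^1$, one run of \eqref{eq:update} returns an $(\epsilon,\delta)$-solution as soon as
\[
S\ge\frac{Cd_vK}\epsilon\Big(d_hd_v\log\frac K\epsilon+\log\frac1\delta\Big).
\]
\end{corollary}
\begin{proof}
The function $\log(KS)/S$ is decreasing in $S$, and $d_h,d_v\le K$. So, for large $C$, each of the two terms of $\Lambda$ contributes at most $\epsilon/2$ to the first bound in \eqref{eq:main}.
\end{proof}

{\em Remarks.} The bound on the objective in \eqref{eq:main} matters. Along $\W=t\mathbf 1\mathbf 1^T$ with $t\to\infty$, the gradient \eqref{eq:grad} tends to zero for almost every $\y$. Lemma \ref{lem:smooth} gives uniform integrability, so $\nabla f\to0$ for every data distribution. A small gradient alone can thus be had by saturating the network and ignoring the data. Once the output must also be about as good as the starting point, the rate $1/S$ cannot be improved.

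\begin{theorem}[\bf Lower bound]\label{thm:lower}
Fix $d_h,d_v,s$, and let each coordinate be masked independently with probability $\zeta\in[0,1]$. There is $c_*>0$ with the following property. For every $S$ and every possibly randomized estimator $\hat\W$ based on $S$ instances, there is a data distribution for which, with probability at least $1/4$,
\[
f(\hat\W)\ge f(0)+c_*\qquad\text{or}\qquad\|\nabla f(\hat\W)\|^2\ge c_*/S .
\]
\end{theorem}
\begin{proof}
Let $\Phi(\W,t)$ be the expected loss when $\x=t\mathbf 1$. This function is smooth, and \eqref{eq:grad} gives $\partial_{W_{11}}\Phi(0,t)=\frac14(\frac12-t)$. By continuity there is $\rho_0>0$ such that
\begin{equation}\label{eq:mixed}
\partial_t\partial_{W_{11}}\Phi(\W,t)\le-\tfrac18\qquad\text{for }\|\W\|\le\rho_0,\ t\in[0,1].
\end{equation}

We claim that $\int_{\|\y\|\le1}\|\mathbf o-\frac12\mathbf 1\|^2d\y$ is bounded away from zero on $\{\|\W\|\ge\rho_0\}$. Otherwise $\mathbf z\to0$ in measure on the unit ball, along some sequence of such matrices. The same then holds for
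\[
\langle\y,\mathbf z(\y)-\mathbf z(-\y)\rangle=\sum_ia_i\tanh(a_i/2).
\]
All summands are nonnegative, and some row has $\|\w_i\|\ge\rho_0/\sqrt{d_h}$. Its summand exceeds a fixed positive constant on the cap $\langle\w_i,\y\rangle\ge\|\w_i\|/2$, which has a fixed volume. This is a contradiction.

On the unit ball, the density of $\y$ is bounded below uniformly in $\omega$. Hence there is $c_1>0$ such that $\E\|\mathbf o-\frac12\mathbf 1\|^2\ge4c_1$ for all $\|\W\|\ge\rho_0$ and all data distributions.

Fix $\kappa\in(0,\frac12]$ with $2d_v\kappa^2\le c_1$, and put $\lambda=1/(3\sqrt S)$. Under $\mathcal D_\pm$, let $\x=(\frac12+\kappa)\mathbf 1$ with probability $(1\pm\lambda)/2$, and $\x=(\frac12-\kappa)\mathbf 1$ otherwise. The corresponding objectives satisfy $f_\pm(0)=d_v\kappa^2$. For $\|\W\|\ge\rho_0$,
\[
f_\pm(\W)\ge\tfrac12\E\|\mathbf o-\tfrac12\mathbf 1\|^2-d_v\kappa^2\ge f_\pm(0)+c_1 .
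\]
For $\|\W\|\le\rho_0$, \eqref{eq:mixed} gives $\|\nabla f_+(\W)-\nabla f_-(\W)\|\ge\lambda\kappa/4$. Therefore the two sets
\[
\mathcal A_\pm=\{\W:\ f_\pm(\W)<f_\pm(0)+c_1,\ \ \|\nabla f_\pm(\W)\|<\lambda\kappa/8\}
\]
are disjoint.

Each of $\mathcal D_\pm$ has relative entropy at most $\lambda^2$ with respect to the uniform law on the two inputs. By Pinsker's inequality and the triangle inequality, the laws of the two samples are within total variation distance $\sqrt{2S}\,\lambda<1/2$. Thus $\Pr_+(\hat\W\in\mathcal A_+)+\Pr_-(\hat\W\in\mathcal A_-)\le3/2$, and one of these probabilities is at most $3/4$. Take $c_*=\min(c_1,\kappa^2/576)$.
\end{proof}

An algorithm with $N$ operations uses $\mathcal O(N)$ instances. So \eqref{eq:rate} is also optimal up to its logarithmic factor, in the same sense.

\section{Large and distributed DA pre-training}

The sample size in Corollary \ref{cor:samp} is polynomial in the network size, but the running time of \eqref{eq:update} is not. We now give a stochastic method whose bounds are all polynomial. It uses the recursive gradient estimator of \cite{sarah,spider}, with Hessian--vector products as in \cite{second}. By Lemma \ref{lem:fail}(b), the ordinary stochastic Hessian has no uniform variance bound. We repair this by sampling more often where the reconstruction is steep, using $o_j$ itself as a distribution function.

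Fix $\W$ and $\omega$, and let $p$ and $p_{-j}$ be the densities of $\y$ and $\y_{-j}$ given $\omega$. With probability $1/2$, draw $\y\sim p$. Otherwise draw $j$ uniformly, $\y_{-j}\sim p_{-j}$, and $u$ uniformly in $(0,1)$, and solve the monotone scalar equation $o_j(\y)=u$ for $y_j$. If there is no solution, set $\hat H=0$. In every other case set
\[
\hat H=\frac{p(\y)}{q(\y)}\,\nabla^2\Ls,\qquad q=\frac p2+\frac1{2d_v}\sum_jp_{-j}\,b_j .
\]

\begin{lemma}[\bf A Hessian estimator with bounded variance]\label{lem:is}
For every $\W$ and $\omega$, $\E\hat H=\nabla^2\ell_\omega(\W)$ and $\E\|\hat H\|_{\rm op}^2\le K_1^2$, where $K_1=C_1K$ for an absolute constant $C_1\ge1$.
\end{lemma}
\begin{proof}
If column $j$ of $\W$ is nonzero, then $o_j$ is strictly increasing in $y_j$, and the solution has the sub-probability density $b_j$. If the column is zero, then $b_j=0$ and there is almost surely no solution. So $\y$ has the sub-probability density $q>0$, which proves unbiasedness.

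Since $p_{-j}\ge\sqrt{2\pi}\,s\,p\ge2sp$, we have $q\ge p\,(\frac12+sb/d_v)$. By \eqref{eq:pointwise} and Lemma \ref{lem:slope},
\[
\E\|\hat H\|_{\rm op}^2\le\E_{\boldsymbol\xi}\frac{2A^2+8b^2\|\y\|^4}{\frac12+sb/d_v}
\le4\E_{\boldsymbol\xi}A^2+\frac{8d_v}s\E_{\boldsymbol\xi}\,b\|\y\|^4\le C(d_h+d_v^2)^2+\frac{Cd_v^4}{s^2}.\qedhere
\]
\end{proof}

Let $F=f$ if instances are drawn afresh, and $F=f_S$ if they are drawn uniformly from a stored sample. Fix an integer $B\ge2$ and put $\gamma=1/(2K_1)$. Perform $B$ epochs, each consisting of $B$ updates $\W^{k+1}\leftarrow\W^k-\gamma\mathbf V^k$.
\begin{itemize}
\item At the start of an epoch, $\mathbf V^k$ is the average of $B^2$ independent stochastic gradients at $\W^k$.
\item At the other steps, $\mathbf V^k-\mathbf V^{k-1}$ is the average of $B$ independent products $\hat H[\W^k-\W^{k-1}]$. Each uses its own instance and its own uniformly random point of the segment $[\W^{k-1},\W^k]$.
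\end{itemize}
Return $\W^R$, with $R$ uniform on $\{1,\dots,B^2\}$. This takes at most $N=2B^3$ calls. A call is one gradient or one Hessian--vector product, together with at most one solution of a monotone scalar equation.

\begin{theorem}[\bf Convergence with polynomial constants]\label{thm:poly}
For every data distribution and every $\W^1$, fresh instances give
\[
\E\|\nabla f(\W^R)\|^2\le Cd_vK/N^{2/3}.
\]
A stored sample of only $S=B^2$ instances gives $\E\|\nabla f(\W^R)\|^2\le Cd_hd_v^2K\log(KS)/S$.
\end{theorem}
\begin{proof}
Condition on the stored sample, if there is one, and put $\mathbf e^k=\mathbf V^k-\nabla F(\W^k)$. At the start of an epoch, $\E\|\mathbf e^k\|^2\le d_vK/(4B^2)$. Within an epoch, Lemma \ref{lem:is} shows that $\mathbf e^k-\mathbf e^{k-1}$ is a martingale difference with second moment at most $K_1^2\gamma^2\E\|\mathbf V^{k-1}\|^2/B$. Each difference enters at most $B$ of the errors. Hence
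\[
\sum_k\E\|\mathbf e^k\|^2\le\frac{d_vK}4+\frac14\sum_k\E\|\mathbf V^k\|^2 .
\]
Since $F$ is $K$-smooth and $K\gamma\le1/2$,
\[
F(\W^{k+1})\le F(\W^k)-\frac\gamma2\Big(\|\nabla F(\W^k)\|^2+\frac12\|\mathbf V^k\|^2-\|\mathbf e^k\|^2\Big).
\]
Summing and taking expectations,
\begin{equation}\label{eq:vr}
\sum_k\E\Big(\|\nabla F(\W^k)\|^2+\frac14\|\mathbf V^k\|^2\Big)\le\frac{2d_v}\gamma+\frac{d_vK}4\le5d_vK_1 .
\end{equation}
Thus $\E\|\nabla F(\W^R)\|^2\le5d_vK_1/B^2$, which proves the first claim.

For the second claim, \eqref{eq:vr} and Cauchy--Schwarz give $\E\|\W^R-\W^1\|^2\le20\gamma^2B^2d_vK_1\le S$. So $\|\W^R-\W^1\|>S$ has probability at most $1/S$. Apply Lemma \ref{lem:unif} with $\delta=1/S$, and use $\|\nabla f\|^2\le d_vK/4$ on the two exceptional events.
\end{proof}

Finally, the near-optimal method loses nothing when the data are spread over several machines.

\begin{corollary}[\bf One-round distributed pre-training]
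Let the $S$ instances be split arbitrarily among machines. The guarantees \eqref{eq:main} can be achieved with a single message of $\mathrm{polylog}(S+\|\W^1\|)$ real numbers from each machine to a master.
\end{corollary}
\begin{proof}
The summary \eqref{eq:summary} is a sum over instances. Each machine sends the coefficients of its partial sum. The master adds them and runs \eqref{eq:update}, obtaining exactly the iterates of Theorem \ref{thm:main}.
\end{proof}

\section{Conclusion}

With additive Gaussian corruption, weight tying makes the DA objective globally smooth, although the loss of a single sample is not. This yields the rate $\mathrm{polylog}(N)/N$ and the sample size $\tilde{\mathcal O}(1/\epsilon)$ for unconstrained pre-training, with a lower bound that matches both up to logarithms. The near-optimal algorithm is a complexity result in unit-cost real arithmetic. We do not propose it as a practical method, and we report no experiments. We leave open the optimal dependence on the network size, whether the rate $1/N$ is attainable with polynomial constants, and the optimal unconstrained rate under masking alone.

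\end{document}
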